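# Noisy Training of $L_2$-regularized DNNs: Kinks and Critical Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

The minima of an $L_2$-regularized ReLU network can be represented with few neurons. The loss does not favor such a representation, since any neuron can be split into many small copies at no cost. We determine, at every depth, when noise selects the sparse one. We study the Gibbs measure at width $n$ and temperature $T$ around a non-degenerate minimum, in the whole regime $nT\to0$. Each neuron of the minimal network has a critical width. Well below it, a single neuron of the sampled network carries all of its weight. Well above it, no neuron keeps a positive share.

We compute the critical width as a function of $T$. It depends only on two integers: the number of training points on the kink of the neuron, and the smallest such number in its layer. If every neuron has at least four kinks, the sampled network is the minimal network up to a noise that vanishes in operator norm. In the mean-field scaling, four kinks are also necessary.

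## 1 Introduction

A common explanation for the success of very wide deep neural networks (DNNs) is that training uses only as many neurons as the task requires. For $L_2$-regularized homogeneous DNNs, Jacot, Golikov, Hongler and Gabriel [1] proved that $N(N+1)$ neurons per layer suffice to reach the minimum on $N$ datapoints. They observed that far fewer are usually needed, and suggested that regularization lets a large network identify the appropriate width. Related bounds appear in [2, 3, 4].

These results show that a small optimal network exists. They do not show that a trained network is small. The loss is unchanged when a neuron is replaced by $k$ copies whose incoming and outgoing weights are divided by $\sqrt k$. The same minimum therefore contains networks in which almost all neurons can be deleted, and networks in which all neurons are in use. They have the same covariances, so a theory of the covariances cannot tell them apart.

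Noise makes a choice among these networks. For shallow networks, [5, 6] prove that noisy training leads to finitely many neuron directions. They take the infinite-width limit with a truncated and smoothed ReLU, so that each direction is shared by infinitely many neurons. In contrast, van Meegen and Sompolinsky [7] predict, by methods of statistical physics and with $N\to\infty$, that a few outlier neurons carry the task in Bayesian ReLU networks. Other effects of redundancy and symmetry on Gibbs measures are studied in [8, 9]. Classical low-temperature asymptotics [10, 11] need a smooth loss and a fixed number of parameters. To our knowledge, no theorem determines the choice in deep networks.

### 1.1 Contributions

We study the equilibrium of noisy gradient descent for ReLU networks of any depth, with no truncation or smoothing. The width may be fixed or may grow, as long as $nT\to0$. Around a regular minimum (Definition 1), we obtain two reductions:

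1. The weights approach a splitting of the minimal network, uniformly in the width.
2. Once the layers after a given layer are integrated out, they act on it through an asymptotically linear function of its covariance. This holds even when the covariance is singular and the later neurons sit on their kinks.

These reductions lead to our main result, Theorem 4, which gives the critical width of every hidden neuron. The critical widths range from $1$ to $1/T$ and include $\log(1/T)$, $T^{-1/3}$, $T^{-1/2}$ and $T^{-2/3}$. We show that every case occurs at every depth.

## 2 Setup

We consider fully-connected networks of depth $L\ge2$ with nonlinearity $\sigma(x)=\max\{0,x\}$. For inputs $X\in\mathbb R^{n_0\times N}$ and an amount of bias $\beta\ge0$, the pre-activations, activations and covariances are
$$
A_0=\begin{pmatrix}X\\ \beta\mathbf 1^T\end{pmatrix},\qquad Z_\ell=W_\ell A_{\ell-1},\qquad A_\ell=\begin{pmatrix}\sigma(Z_\ell)\\ \beta\mathbf 1^T\end{pmatrix},\qquad G_\ell=A_\ell^TA_\ell .
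$$
The matrices $A_\ell$ and $G_\ell$ are written $Z^\sigma_\ell$ and $K^\sigma_\ell$ in [1]. Norms are Euclidean or Frobenius unless marked otherwise.

### 2.1 Regularized Loss and Gibbs Measure

Let the cost $C:\mathbb R^{n_L\times N}\to\mathbb R$ be twice continuously differentiable and bounded below, and set
$$
\mathcal L(\mathbf W)=C(Z_L)+\tfrac12\|\mathbf W\|^2 .
$$
A general ridge $\lambda$ reduces to this case by dividing $C$ and $T$ by $2\lambda$. Noisy gradient descent $d\mathbf W=-\nabla\mathcal L\,dt+\sqrt{2T}\,d\mathbf B$ leaves invariant the Gibbs measure, whose density is proportional to $e^{-\mathcal L/T}$. This measure is also the Bayesian posterior for i.i.d. $\mathcal N(0,T)$ weights and likelihood $e^{-C/T}$.

### 2.2 Splittings, Kinks and Regular Minima

A network $\mathbf W^*$ with hidden widths $m_1,\dots,m_{L-1}\ge1$ is *reduced* if, in each hidden layer, the rows $w^*_{\ell,a}$ of $W^*_\ell$ are non-zero and no two are positively proportional. Stars mark the quantities of this network, and $z^*_{\ell,a}$ is row $a$ of $Z_\ell^*$.

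A *splitting* of $\mathbf W^*$ is a network of the form
$$
W_\ell=U_\ell W^*_\ell\hat U_{\ell-1}^T,\qquad \hat U=\mathrm{diag}(U,1),
$$
where $U_0,U_L$ are identities and the other $U_\ell$ have non-negative entries and orthonormal columns. These columns have disjoint supports, and neuron $k$ holds a share $(U_\ell)_{ka}^2$ of neuron $a$. All splittings have the same loss, covariances and network function.

The *kinks* of a neuron are the datapoints on which its pre-activation vanishes:
$$
J_{\ell,a}=\{i:(Z_\ell^*)_{ai}=0\},\qquad \kappa_{\ell,a}=|J_{\ell,a}| .
$$

To treat local and global minima together, we fix closed neighborhoods $\mathcal V_\ell$ of $G^*_\ell$ in the positive semidefinite cone. The *basin* is the set of networks with $G_\ell\in\mathcal V_\ell$ in all hidden layers. For a global minimum, $\mathcal V_\ell$ is the whole cone. We consider three conditions. The first two are:

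**(H1)** Among networks of all widths in the basin, the minimizers of $\mathcal L$ are the splittings of $\mathbf W^*$.

**(H2)** For each hidden neuron, the columns of $A^*_{\ell-1}$ indexed by $J_{\ell,a}$ are linearly independent.

By (H2), the weights near $\mathbf W^*$ that keep all kinks at zero form a smooth manifold, on which the loss is smooth. By (H1) and Lagrange's rule, there are unique matrices $\Delta_\ell$ with $\Delta_L=\nabla C(Z_L^*)$ and
$$
W^*_\ell=-\Delta_\ell (A^*_{\ell-1})^T,\qquad (\Delta_\ell)_{ai}=\sigma'\big((Z^*_\ell)_{ai}\big)\big((W^*_{\ell+1})^T\Delta_{\ell+1}\big)_{ai}\quad(\ell<L,\ i\notin J_{\ell,a}).\tag{2.1}
$$
Set $B_\ell=\Delta_{\ell+1}^T\Delta_{\ell+1}$ and define the potential of a neuron with incoming weights $w$ by
$$
g_\ell(w)=\|w\|^2-\sigma(z)^TB_\ell\,\sigma(z),\qquad z=(A^*_{\ell-1})^Tw .
$$
The two terms correspond to the attraction and the repulsion of [1]. At a minimum, the incoming and outgoing weights of a neuron have equal norms, so (2.1) gives $g_\ell(w^*_{\ell,a})=0$. The third condition says that these rays are the only zeros of $g_\ell$, and that they are non-degenerate:

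**(H3)** There is a $c>0$ such that, for all hidden layers and all $w$,
$$
g_\ell(w)\ge c\,\min_a\Big(\mathrm{dist}(w,\mathbb R_+w^*_{\ell,a})^2+\|w\|\sum_{j\in J_{\ell,a}}|z_j|\Big).
$$

It suffices to check (H3) on $\mathrm{Im}A^*_{\ell-1}$. Indeed, an orthogonal component $w_\perp$ adds $\|w_\perp\|^2$ to the left side and $O(\|w_\perp\|^2+\mathrm{dist}^2)$ to each term of the minimum.

**Definition 1.** A reduced network satisfying (H1)–(H3) is a *regular minimum*. We write $\pi_{n,T}$ for the Gibbs measure of networks with all hidden widths equal to $n$, conditioned on the basin.

Condition (H2) is the usual constraint qualification, and (H3) is a layerwise form of the non-degenerate dual certificates of [12, 13]. For a regular global minimum, the widths $m_\ell$ are the start of the plateau of [1].

From now on, the data, the cost and a regular minimum are fixed. **All limits are along sequences $(n,T)$ with $n\ge\max_\ell m_\ell$ and $nT\to0$.** The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $n$ or $T$.

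## 3 Two Reductions of the Gibbs Measure: Splittings and Single Layers

### 3.1 Concentration: the weights approach a splitting

**Proposition 2.** *Under $\pi_{n,T}$ there is a random splitting of $\mathbf W^*$ such that $\max_\ell\|W_\ell-U_\ell W^*_\ell\hat U_{\ell-1}^T\|_{op}\to0$ in probability.*

It remains to find which splitting is chosen. The loss is constant on the set of splittings, so the answer depends on the fluctuations around this set.

### 3.2 Integrating out the later layers: linear repulsion

With i.i.d. $\mathcal N(0,T)$ weights, the rows of $Z_{\ell+1}$ are i.i.d. $\mathcal N(0,TG_\ell)$ given the earlier layers. The covariances thus form a Markov chain, which can be started from any $G\succeq0$. The later layers act on layer $\ell$ only through
$$
F_\ell(G)=\mathbb E\Big[e^{-C(Z_L)/T}\,\mathbf 1\{G_p\in\mathcal V_p\text{ for }\ell<p<L\}\ \Big|\ G_\ell=G\Big].
$$

**Proposition 3.** *Let $1\le\ell<L$ and $\epsilon>0$. There is a $\delta>0$ such that, if $nT\le\delta$, then on $\{G\succeq0:\|G-G^*_\ell\|\le\delta\}$,*
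$$
T\log F_\ell(G)=\tfrac12\mathrm{Tr}[B_\ell G]+\rho(G)+O(T),
$$
*where $\rho=\rho_{n,T}$ is $\epsilon$-Lipschitz and the constant in $O(T)$ does not depend on $\epsilon$.*

A large deviation principle would give an error $o(1)$. The error $O(T)$ determines ratios of probabilities up to constant factors, which is the precision needed to follow a single neuron.

## 4 Sparsity at Positive Temperature

### 4.1 Critical Widths

Assign each non-zero row $z_k$ of $Z_\ell$ to the neuron $a$ whose direction $z^*_{\ell,a}$ is closest. The *largest share* of neuron $a$ is
$$
S_{\ell,a}=\max_{k\text{ assigned to }a}\|z_k\|^2/\|z^*_{\ell,a}\|^2 ,
$$
with $\max\emptyset=0$. By Proposition 2, $S_{\ell,a}-\max_k(U_\ell)_{ka}^2\to0$ in probability.

**Theorem 4.** *Consider a regular minimum of any depth and a neuron $a$ of a hidden layer $\ell$. Let $\kappa=\kappa_{\ell,a}$ and $\kappa_0=\min_{a'}\kappa_{\ell,a'}$, and set*
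$$
\Theta_{\ell,a}=nT\;\frac{\int_1^{1/T}t^{(1-\kappa)/2}\,dt}{\int_1^{1/(nT)}t^{-(1+\kappa_0)/2}\,dt}.
$$

1. *If $\Theta_{\ell,a}\to0$, then $S_{\ell,a}\to1$ in probability under $\pi_{n,T}$.*
2. *If $\Theta_{\ell,a}\to\infty$, then $S_{\ell,a}\to0$ in probability under $\pi_{n,T}$.*

Since $\Theta_{\ell,a}/n$ increases with $n$, the first case holds for $n\ll n_c$ and the second for $n\gg n_c$, where the critical width $n_c$ is given by the following table.

| | $\kappa=0$ | $\kappa=1$ | $\kappa=2$ | $\kappa=3$ | $\kappa\ge4$ |
|---|---|---|---|---|---|
| $\kappa_0=0$ | $1$ | $T^{-1/3}$ | $T^{-2/3}$ | $\dfrac{1}{T\log^{2/3}(1/T)}$ | $1/T$ |
| $\kappa_0=1$ | | $\log(1/T)$ | $T^{-1/2}\log(1/T)$ | $\dfrac{\log\log(1/T)}{T\log(1/T)}$ | $1/T$ |
| $\kappa_0\ge2$ | | | $T^{-1/2}$ | $\dfrac1{T\log(1/T)}$ | $1/T$ |

The entries $1/T$ mean that the first case holds throughout the regime $nT\to0$.

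The formula has the following interpretation. A copy of norm $r$ is confined to within $T/r$ of each of its kinks, so small copies have more room to fluctuate. In terms of $t=r^2/T$, a copy has statistical weight $t^{-(1+\kappa)/2}dt$. The direction with the fewest kinks absorbs the most spare neurons, and the denominator of $\Theta_{\ell,a}$ is the resulting drop in the number of neurons near the origin. A neuron with few kinks therefore makes the other neurons of its layer sparser. The quantity $\Theta_{\ell,a}$ measures how much of neuron $a$ the spare neurons can hold.

Power-law weights with exponent larger than $2$ are known to cause condensation in mass-transport models [14, 15]. Here the exponent $(1+\kappa)/2$ exceeds $2$ exactly when $\kappa\ge4$.

**Corollary 5.** *Suppose that $\Theta_{\ell,a}\to0$ for all hidden neurons, which holds whenever each has at least four kinks. After a permutation of the neurons, every $W_\ell$ converges in operator norm, in probability, to $W^*_\ell$ padded with zeros. Deleting the other $n-m_\ell$ neurons of each layer, without retraining, changes the output by $o(1)(1+\|x\|)$ uniformly over all inputs $x$.*

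The scaling $T=\tau/n$ is of particular interest. For $L=2$ it is the scaling of mean-field Langevin dynamics with entropic regularization $\tau$ [16].

**Corollary 6.** *For every hidden neuron and every $\epsilon>0$,*
$$
\lim_{\tau\to0}\ \limsup_{n\to\infty}\ \pi_{n,\tau/n}\big(|S_{\ell,a}-\mathbf 1\{\kappa_{\ell,a}\ge4\}|>\epsilon\big)=0 .
$$

Thus, at a small fixed $\tau>0$, a single neuron can keep a macroscopic role in an infinitely wide deep network.

### 4.2 Examples of Regular Minima

All our examples use the square cost $C(Z)=\|Z-Y\|^2/(2\epsilon)$, in which $\epsilon$ plays the role of the ridge. The first shows that every entry of the table occurs at every depth, for the unconditioned Gibbs measure.

**Proposition 7.** *For all $L\ge2$ and $\kappa_1,\kappa_2\ge0$, there are a dataset with scalar outputs and an $\epsilon>0$ for which the global minimum is regular, and its first layer has two neurons, with $\kappa_1$ and $\kappa_2$ kinks.*

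In the second example, every layer has one neuron per class, as in neural collapse [17]. For $N\ge5$, Corollary 5 applies to the whole network.

**Proposition 8.** *Let $L,N\ge2$ and let $\beta,\epsilon>0$ be small enough. For all $(X,Y)$ in a neighborhood of $(I_N,I_N)$, there is a regular local minimum with $N$ neurons in each hidden layer, each with $N-1$ kinks.*

The last example shows that many kinks appear on random data in high dimension.

**Proposition 9.** *Let $L=2$, $\beta=0$ and $0<\epsilon<1$. Take $N_+\ge1$ labels equal to $1$, $N_-\ge1$ labels equal to $-1$, and i.i.d. inputs $\mathcal N(0,I_{n_0}/n_0)$. With probability tending to one as $n_0\to\infty$, the global minimum is regular and has two neurons. Their numbers of kinks converge in law to $\mathrm{Bin}(N_-,\frac12)$ and $\mathrm{Bin}(N_+,\frac12)$ respectively.*

### 4.3 Conclusion

The $L_2$ penalty determines the directions of the neurons, and the noise determines how many neurons share each direction. Around a regular minimum of any depth, the outcome is decided by counting kinks. With four kinks per neuron, a wide network uses only the minimal width, however $n$ grows within the regime $nT\to0$.

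Our results concern the equilibrium on a fixed dataset. They do not bound the time needed to reach it, and they do not describe the critical window $\Theta_{\ell,a}\asymp1$. We have verified regularity on three families of examples, and we do not claim that it holds for generic data.

---

## Appendix

The appendix has four sections:

1. Section A proves Proposition 2.
2. Section B proves Proposition 3.
3. Section C proves Theorem 4 and its corollaries.
4. Section D proves Propositions 7, 8 and 9.

## A Concentration on the Splittings

Write $A_{\ell-1}=O_\ell G_{\ell-1}^{1/2}$, where $O_\ell$ is a partial isometry with initial space $\mathrm{Im}\,G_{\ell-1}$. Let $P_\ell\in\mathbb R^{n_\ell\times N}$ and $\Xi_\ell$ be independent matrices with i.i.d. $\mathcal N(0,T)$ entries, and define recursively
$$
W_\ell=P_\ell O_\ell^T+\Xi_\ell(I-O_\ell O_\ell^T).
$$
These weights are i.i.d. $\mathcal N(0,T)$, and
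$$
Z_\ell=P_\ell G_{\ell-1}^{1/2},\qquad G_\ell=\sigma(Z_\ell)^T\sigma(Z_\ell)+\beta^2\mathbf 1\mathbf 1^T.\tag{A.1}
$$
The measure $\pi_{n,T}$ is obtained by reweighting with a function of the $P_\ell$ alone, so the $\Xi_\ell$ remain Gaussian.

Start (A.1) from $G_\ell=G$. Let $\pi^{\ell,G}$ be the law of $P=(P_{\ell+1},\dots,P_L)$ with density proportional to $e^{-\mathcal J_G/T}$ on $\{G_p\in\mathcal V_p,\ \ell<p<L\}$, where
$$
\mathcal J_G=C(Z_L)+\tfrac12\|P\|^2 .
$$
This is the conditional law of the later layers under $\pi_{n,T}$. Set $P^*_p=W^*_pO^*_p=-\Delta_p(G^*_{p-1})^{1/2}$, and let $\mathcal J^*$ be the value of $\mathcal J_{G^*_\ell}$ at $P^*$.

**Lemma 10.** *Let $0\le\ell<L$ and $G\to G^*_\ell$. Under $\pi^{\ell,G}$ there are random splitting matrices $U_p$ with $\mathbb E\|P_p-U_pP_p^*\|^2\to0$ for all $p>\ell$.*

*Proof.* **Uniqueness.** To a hidden layer $P_p$ with rows $w_k$, associate the measure $\mu_p=\sum_k\|w_k\|^2\delta_{w_k/\|w_k\|}$ on $\mathbb S^{N-1}$. Its mass is $\|P_p\|^2$, and
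$$
G_p=\beta^2\mathbf 1\mathbf 1^T+\int\sigma(G_{p-1}^{1/2}w)\,\sigma(G_{p-1}^{1/2}w)^T\,d\mu_p(w).
$$
Thus $\mathcal J_G$ extends to arbitrary finite measures. It is jointly continuous in $(G,\mu,P_L)$ for the weak topology, and the masses and $P_L$ are bounded on its sublevel sets.

Take $G=G_\ell^*$, any $(\mu,P_L)$ satisfying the basin constraints, and continuous functions $\psi_p$ on the sphere. By Carathéodory's theorem, as in [1], we can replace each $\mu_p$ by a finitely supported measure with the same mass, the same $G_p$ and the same integral of $\psi_p$. This gives matrices $P_p$. Append the layers $W_p=P_pO_p^T$ to the first $\ell$ layers of $\mathbf W^*$.

Since $\|W_p\|\le\|P_p\|$, (H1) gives $\mathcal J_G\ge\mathcal J^*$. In case of equality, the network is a splitting and the rows of $P_p$ lie in $\mathrm{Im}\,G_{p-1}$. Then $P_p=U_pP_p^*$, and $\int\psi_p\,d\mu_p=\int\psi_p\,d\mu^*_p$. As the $\psi_p$ are arbitrary, $(\mu^*,P_L^*)$ is the only minimizer.

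**Concentration.** Fix $\epsilon>0$ and let $d=O(n)$ be the dimension of $P$. Consider the cube of side $\sqrt T$ centered at $P^*$ padded with zeros. Its diameter $\sqrt{dT}$ tends to zero, and the modulus of continuity of (A.1) on bounded sets does not depend on $n$. Eventually the constraints hold on this cube, and $\mathcal J_G\le\mathcal J^*+\epsilon$ there. The normalizing constant is therefore at least $T^{d/2}e^{-(\mathcal J^*+\epsilon)/T}$.

Since $C$ is bounded below, there is a $\gamma>0$ such that $\mathcal J_G>\mathcal J^*+3\epsilon$ implies $\mathcal J_G\ge\mathcal J^*+2\epsilon+\gamma\|P\|^2/2$. Hence
$$
\mathbb E\big[1+\|P\|^2;\ \mathcal J_G>\mathcal J^*+3\epsilon\big]\le(1+dT/\gamma)(2\pi/\gamma)^{d/2}e^{-\epsilon/T}\to0 .
$$
By compactness and uniqueness, $\mu_p\to\mu_p^*$ and $P_L\to P_L^*$ in probability.

Assign each row $w_k$ to the nearest atom $a$ of $\mu_p^*$. Let column $a$ of $U_p$ be the normalized vector of the norms of the rows assigned to $a$ (use any splitting matrix if an atom receives no mass). Then $\|P_p-U_pP_p^*\|\to0$ in probability. The displayed bound gives convergence in mean square. $\square$

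*Proof of Proposition 2.* Apply Lemma 10 with $\ell=0$. Since $\sigma(UZ)=U\sigma(Z)$ for splitting matrices, we get $A_\ell=\hat U_\ell A_\ell^*+o(1)$ and $G_\ell\to G_\ell^*$ in probability. Also $\mathbb E\|\Xi_\ell\|_{op}=O(\sqrt{nT})$. Up to terms that vanish in operator norm,
$$
W_\ell\approx-U_\ell\Delta_\ell G_{\ell-1}^{1/2}O_\ell^T=-U_\ell\Delta_\ell A_{\ell-1}^T\approx U_\ell W_\ell^*\hat U_{\ell-1}^T.\qquad\square
$$

## B Integrating Out the Later Layers

We prove Proposition 3 by backward induction on $\ell$. In this section, $o(1)$ refers to the joint limit $nT\to0$, $G\to G^*_\ell$.

We use the heat equation for Gaussian densities. If $f(G)=\mathbb E\,\Phi(z_1,z_2,\dots)$ with $z_k$ i.i.d. $\mathcal N(0,TG)$ and $G$ invertible, then for symmetric $H$,
$$
T\,\partial_Hf=\frac{T^2}2\sum_k\mathbb E\,\mathrm{Tr}[H\nabla_k^2\Phi],\tag{B.1}
$$
where the Hessians are taken in the sense of distributions.

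At each step we construct a bounded continuous $\Phi\ge0$ such that $f\asymp F_\ell$, and such that for invertible $G$ near $G_\ell^*$ and $\|H\|\le1$,
$$
\big|T\partial_H\log f-\tfrac12\mathrm{Tr}[B_\ell H]\big|\le\epsilon .
$$
The proposition then holds with $\rho=T\log f-\frac12\mathrm{Tr}[B_\ell G]$. The Lipschitz bound extends to singular $G$ because $f$ is continuous.

**Last hidden layer.** For $\ell=L-1$, take $\Phi=\zeta e^{-C/T}$, where $0\le\zeta\le1$ is smooth, compactly supported and equal to $1$ near $Z_L^*$. Lemma 10 gives $f/F_{L-1}\to1$. Moreover
$$
T^2\nabla_k^2\Phi=\Phi\,\nabla_kC\,\nabla_kC^T+O(T)e^{-C/T}.
$$
Summing over the $n_L$ rows and using Lemma 10 again, we obtain $T\partial_H\log f=\frac12\mathrm{Tr}[B_{L-1}H]+o(1)$.

**Inductive step: smoothing.** Apply the proposition at layer $\ell+1$ with a small $\epsilon'\le1$. This gives a function $\rho'$ and a ball around $G^*_{\ell+1}$, which we shrink so that its positive semidefinite part lies in $\mathcal V_{\ell+1}$.

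Extend $\rho'$ to an $\epsilon'$-Lipschitz function on all symmetric matrices and mollify it at scale $T$. This changes it by at most $T$, and gives $\|\nabla\rho'\|\le\epsilon'$ and $\|\nabla^2\rho'\|\lesssim\epsilon'/T$. Let $\zeta$ be a smooth cutoff supported in the ball and equal to $1$ near its center. Set
$$
G'=\beta^2\mathbf 1\mathbf 1^T+\sum_{k=1}^n\sigma(z_k)\sigma(z_k)^T,\qquad \Phi=\zeta(G')\exp\Big(\frac{\frac12\mathrm{Tr}[B_{\ell+1}G']+\rho'(G')}T\Big).
$$
Define $\bar\Phi$ in the same way, with the indicator of the ball in place of $\zeta$.

We have $F_\ell(G)=\mathbb E[F_{\ell+1}(G');G'\in\mathcal V_{\ell+1}]$, and $\bar\Phi\asymp F_{\ell+1}(G')$ on the ball. Lemma 10 therefore gives $f\asymp F_\ell$ and $\mathbb E\bar\Phi/f\to1$. For the matrix $Z$ with rows $z_k$ and a suitable splitting matrix $U$, it also gives
$$
\mathbb E\big[\bar\Phi\,\|Z-UZ^*_{\ell+1}\|^2\big]=o(f).\tag{B.2}
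$$

As a function of $z_k$, $\Phi$ is Lipschitz and smooth on each closed orthant, with $\|\nabla_k\Phi\|\lesssim\bar\Phi\|z_k\|/T$. Across $\{(z_k)_i=0\}$, only the $i$-th partial derivative can jump. So the singular part of $\nabla_k^2\Phi$ is diagonal, and its $(i,i)$ entry is carried by that hyperplane. Inside the orthants,
$$
T^2\nabla_k^2\Phi=\Phi\,b(z_k)b(z_k)^T+\bar\Phi\cdot O\big((\epsilon'+o(1))\|z_k\|^2+T\big),\tag{B.3}
$$
where $b(z)=\mathrm{diag}(\sigma'(z))B_{\ell+1}\sigma(z)$.

**Removing the singular part.** Let $a$ be a neuron of layer $\ell+1$, with kinks $J$. Let $E_a$ be the $N\times N$ matrix equal to $(G_{JJ})^{-1}$ on $J\times J$ and zero elsewhere. By (H2), it is bounded near $G^*_\ell$. Set
$$
\Lambda_a=(I-GE_a)H(I-E_aG),\qquad M_a=E_aH-\tfrac12E_aHE_aG .
$$
Then $H=\Lambda_a+GM_a+M_a^TG$. The rows and columns of $\Lambda_a$ indexed by $J$ vanish, and $M_a^Tz^*_{\ell+1,a}=0$.

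By (H2), we also have $(G_\ell^*)_{ii}>0$ for all $i$, since otherwise $i$ would be a kink with a zero column. Let $M_0=\mathrm{diag}(H_{ii}/(2G_{ii}))$, so that $H-GM_0-M_0^TG$ has zero diagonal.

Choose smooth $0$-homogeneous cutoffs $\chi_a$ on $\mathbb R^N\setminus\{0\}$ with disjoint supports. We require that $\chi_a=1$ near $z^*_{\ell+1,a}$, and that the coordinates outside $J_{\ell+1,a}$ do not vanish on the support of $\chi_a$. Define
$$
M(z)=M_0+\sum_a\chi_a(z)(M_a-M_0),\qquad\Lambda(z)=H-GM(z)-M(z)^TG .
$$
Then $\Lambda(z)_{ii}=0$ whenever $z_i=0$. Hence $\mathrm{Tr}[\Lambda(z_k)\nabla_k^2\Phi]$ has no singular part. We insert $H=\Lambda+GM+M^TG$ in (B.1).

**The terms containing $G$.** Gaussian integration by parts gives
$$
\mathbb E\,\mathrm{Tr}[GM(z_k)\nabla_k^2\Phi]=\mathbb E\Big[\nabla_k\Phi\cdot\big(M(z_k)^Tz_k/T-\mathrm{div}(GM)(z_k)\big)\Big],
$$
where the divergence is taken column by column. The origin contributes nothing, since $\nabla M=O(1/\|z\|)$ and $\nabla_k\Phi$ vanishes linearly there. After multiplying by $T^2$ and summing over $k$, these terms are bounded by a constant times
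$$
\mathbb E\Big[\bar\Phi\Big(\sum_k\|z_k\|\,\|M(z_k)^Tz_k\|+nT\Big)\Big].
$$
The map $z\mapsto M(z)^Tz$ is Lipschitz and vanishes on the rays of the $z^*_{\ell+1,a}$. By (B.2) and the Cauchy–Schwarz inequality, the bound is $o(f)$.

**The main term.** The function $b(z)^T\Lambda(z)b(z)$ is $2$-homogeneous and $O(\|z\|^2)$. It is continuous near each $z^*_{\ell+1,a}$, because $\Lambda_a$ ignores the coordinates in which $b$ jumps. By (B.2) and (B.3),
$$
T\partial_H\log f=\frac12\sum_ab(z^*_{\ell+1,a})^T\Lambda_a\,b(z^*_{\ell+1,a})+O(\epsilon')+o(1).
$$
Let $d_a$ be row $a$ of $\Delta_{\ell+1}$. By (2.1), $b(z^*_{\ell+1,a})$ and $-d_a$ agree outside the kinks, so the summand equals $d_a^T\Lambda_ad_a$. Again by (2.1), $G^*_\ell d_a=-z^*_{\ell+1,a}$, so $E_aGd_a\to0$. The sum therefore tends to $\sum_ad_a^THd_a=\mathrm{Tr}[B_\ell H]$.

The constant in $O(\epsilon')$ does not depend on $\epsilon'$. Taking $\epsilon'$ small enough completes the induction. $\square$

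## C Description of the Critical Widths

Fix a hidden layer $\ell$, and drop it from the notation for kinks. We condition on the earlier layers. Since $G_{\ell-1}\to G^*_{\ell-1}$ in probability, it suffices to treat a deterministic sequence with this limit.

Let $R=G_{\ell-1}^{1/2}$, and let $v_a$ be the rows of $P_\ell^*$. The rows $\mathbf w=(w_1,\dots,w_n)$ of $P_\ell$ have an exchangeable law $\pi$, with density
$$
e^{-\mathcal E(\mathbf w)/T}\ \propto\ e^{-\sum_k\|w_k\|^2/(2T)}\,F_\ell(G_\ell)\,\mathbf 1\{G_\ell\in\mathcal V_\ell\}.
$$
Set $\varphi(w)=\sigma(Rw)\sigma(Rw)^T$ and $g(w)=\|w\|^2-\mathrm{Tr}[B_\ell\varphi(w)]$. For two configurations whose covariances tend to $G_\ell^*$, Proposition 3 gives
$$
\mathcal E(\mathbf w)-\mathcal E(\mathbf w')=\tfrac12\sum_k\big(g(w_k)-g(w_k')\big)+o(1)\Big\|\sum_k\big(\varphi(w_k)-\varphi(w_k')\big)\Big\|+O(T).\tag{C.1}
$$
At $R=R^*$, the function $g$ satisfies (H3) with the $v_a$ in place of the $w^*_{\ell,a}$. This follows from the remark after (H3), since $O^*_\ell$ maps $\mathrm{Im}R^*$ isometrically onto $\mathrm{Im}A^*_{\ell-1}$.

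### C.1 Coordinates near a neuron

By (H2), the subspace $\mathcal X_a=\{x:(Rx)_{J_a}=0\}$ has codimension $\kappa_a$ and depends continuously on $R$ near $R^*$. Let $e_a$ be the normalized projection of $v_a$ onto it. Decompose
$$
w=x+u,\qquad x=re_a+p,\qquad p\in\mathcal X_a\cap e_a^\perp,\quad u\in\mathcal X_a^\perp ,
$$
and let $\Gamma_a=\{r>0,\ \|p\|\le\eta r,\ \|u\|\le\eta r\}$.

For a small fixed $\eta$, these cones are disjoint, $\mathbb R_+e_a$ is the nearest of the rays on $\Gamma_a$, and the coordinates of $Rw$ outside $J_a$ have constant signs on $\Gamma_a$. There, $\sigma(Rw)$ is a linear function of $x$ plus a Lipschitz homogeneous function of $u$. Hence
$$
g(w)=Q(x)+\psi(x,u)+O(\|u\|^2),\qquad\varphi(w)=\varphi_0(x)+O(r\|u\|),
$$
where $Q$ and $\varphi_0$ are quadratic on $\mathcal X_a$, and $\psi$ is linear in $x$ and homogeneous in $u$.

At $R=R^*$, (H3) and $g(e_a)=0$ imply $Q(p)\gtrsim\|p\|^2$ and $\psi(e_a,u)\gtrsim\|u\|$. Both bounds persist for $R$ near $R^*$. After decreasing $\eta$,
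$$
Q(p)\asymp\|p\|^2\ \text{ on }\mathcal X_a\cap e_a^\perp,\qquad g(w)-Q(x)\asymp r\|u\|\ \text{ on }\Gamma_a.\tag{C.2}
$$
Outside the cones, (H3) and continuity give $g(w)\gtrsim\|w\|^2$.

Define the defect of a configuration by
$$
\mathfrak d(\mathbf w)=\sum_k\mathrm{dist}\Big(w_k,\bigcup_a\mathbb R_+e_a\Big)^2+\sum_a\Big|\sum_{k:w_k\in\Gamma_a}r_k^2-\|v_a\|^2\Big| .
$$
By Lemma 10, we can choose $\delta\to0$ with $\delta/T\to\infty$ and $\pi(\mathfrak d\le\delta)\to1$. Let $\mathcal G_j=\{\mathfrak d\le j\delta\}$ for $j=1,2,3$. On these sets $G_\ell\to G_\ell^*$ uniformly, so (C.1) applies.

Set $t_k^a=r_k^2/T$ if $w_k\in\Gamma_a$ and $r_k^2\ge T$, and $t_k^a=0$ otherwise. Neuron $k$ is *idle* if all its $t_k^a$ vanish. A neuron in $\Gamma_a$ is *central* if $\|p\|\le\eta r/2$. Since $nT\to0$, we have on $\mathcal G_3$
$$
T\sum_kt_k^a=\|v_a\|^2+o(1),\qquad T\sum_{k\text{ not central}}t_k^a=o(1).\tag{C.3}
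$$

### C.2 Splitting and merging

Let $\pi^0$ be the measure on configurations with $w_1=0$ whose density is $T^{N/2}e^{-\mathcal E(0,w_2,\dots,w_n)/T}$. It is not normalized. Set $\alpha_a=(1+\kappa_a)/2$.

Consider functions $f(t,t')\ge0$ that vanish unless $t,t'\ge1$, and that may also depend on $w_3,\dots,w_n$. Define
$$
K_af(s)=\int_1^{s-1}f(t,s-t)\Big(\frac{t(s-t)}s\Big)^{-\alpha_a}dt
$$
for $s>2$, and $K_af(s)=0$ otherwise.

**Lemma 11.** *For $j=1,2$, all such $f$, and all $h=h(w_2,\dots,w_n)\ge0$:*

*(i)* $\ \pi[h;\ 1\text{ idle},\ \mathcal G_j]\lesssim\pi^0[h;\ \mathcal G_{j+1}]$.

*(ii)* $\ \pi[f(t_1^a,t_2^a);\ \mathcal G_j]\lesssim\pi^0[K_af(t_2^a);\ \mathcal G_{j+1}]$.

*(iii)* $\ \pi^0[K_af(t_2^a);\ 2\text{ central},\ \mathcal G_j]\lesssim\pi[f(t_1^a,t_2^a);\ \mathcal G_{j+1}]$.

*Proof.* An idle neuron lies outside the cones or has $\|w_1\|^2=O(T)$. Setting it to zero raises the defect by at most $T$. By (C.1), it lowers $\mathcal E$ by at least $c\|w_1\|^2-O(T)$. Integrating over $w_1$ gives (i).

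For (ii) and (iii), write $\kappa=\kappa_a$ and $\alpha=\alpha_a$, and omit $w_3,\dots,w_n$ from the notation. For $w_1,w_2\in\Gamma_a$, set
$$
\bar r=\sqrt{r_1^2+r_2^2},\qquad\bar p=\frac{r_1p_1+r_2p_2}{\bar r},\qquad q=\frac{r_2p_1-r_1p_2}{\bar r},\qquad\bar x=\bar re_a+\bar p\in\Gamma_a .
$$
For fixed $r_1,r_2$, the map $(x_1,x_2)\mapsto(\bar x,q)$ is orthogonal. It preserves the sums of $Q$ and of $\varphi_0$, and $dp_1dp_2=d\bar p\,dq$. Moreover,
$$
\mathfrak d(w_1,w_2)=\mathfrak d(0,\bar x)+\|q\|^2+\|u_1\|^2+\|u_2\|^2 .
$$
Let $\mathcal D=\|q\|^2+r_1\|u_1\|+r_2\|u_2\|$. On $\mathcal G_3$, (C.1) and (C.2) give constants $c,c'>0$ with
$$
c\,\mathcal D-O(T)\le\mathcal E(w_1,w_2)-\mathcal E(0,\bar x)\le c'\mathcal D+O(T).\tag{C.4}
$$
The same bounds hold for a configuration $(0,\bar x+u)$ with $\bar x+u\in\Gamma_a$. In that case $\mathcal D=\bar r\|u\|$, and the defect exceeds $\mathfrak d(0,\bar x)$ by $\|u\|^2$.

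We compare both sides of (ii) and (iii) with
$$
\Upsilon=T^{(N+\kappa+1)/2}\int K_af(s)\,s^{-\alpha}\,e^{-\mathcal E(0,\bar x)/T}\,ds\,d\bar p\,dw_3\cdots dw_n,\qquad s=\bar r^2/T .
$$
The integral is over $\bar x\in\Gamma_a$ with $(0,\bar x)\in\mathcal G_j$. For (iii), we also require $\bar x$ to be central.

With $t_i=r_i^2/T$, the integral of $e^{-c\mathcal D/T}$ over all $q,u_1,u_2$, multiplied by $dr_1dr_2$, is of order
$$
T^{(N-1-\kappa)/2}(T/r_1)^\kappa(T/r_2)^\kappa\,dr_1dr_2\asymp T^{(N+\kappa+1)/2}(t_1t_2)^{-\alpha}\,dt_1dt_2 .
$$
For $\pi^0$, the integral over $u$ similarly gives
$$
T^{N/2}(T/\bar r)^\kappa d\bar r\asymp T^{(N+\kappa+1)/2}s^{-\alpha}ds .
$$
By the lower bound in (C.4), both left sides are $\lesssim\Upsilon$.

On the right sides, restrict the integrals to $\|u\|\le\eta T/\bar r$ in (ii), and to $\|q\|\le\eta\sqrt T/2$ and $\|u_i\|\le\eta T/r_i$ in (iii). All amplitudes are at least $\sqrt T$, so the neurons stay in $\Gamma_a$. In (iii), this uses $\|p_i\|\le r_i\|\bar p\|/\bar r+\|q\|$ and the centrality of $\bar x$. On these sets, $\mathcal D$ and the added defect are $O(T)$, and the volumes have the orders computed above. By the upper bound in (C.4), both right sides are $\gtrsim\Upsilon$. $\square$

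By exchangeability, neuron $2$ can be replaced by any neuron $k\ge2$ in this lemma.

### C.3 Proof of Theorem 4

Let $\alpha_0=\min_{a'}\alpha_{a'}$ and $b=1/(nT)\to\infty$, and set
$$
\mathcal I=\int_1^bt^{-\alpha_0}dt,\qquad\mathcal M=\int_1^{1/T}t^{1-\alpha_a}dt,\qquad\Theta=\Theta_{\ell,a}=nT\mathcal M/\mathcal I .
$$
Multiplying either upper limit by a constant changes the integral by a bounded factor. On $\mathcal G_1$ we have $S_{\ell,a}=T\max_kt_k^a/\|v_a\|^2+o(1)$.

**Mass of $\pi^0$.** Let $a_0$ attain $\alpha_0$, and take $f(t,t')=t'$ for $t,t'\ge1$. Then $K_{a_0}f(s)\ge\frac s2\int_1^{s/2}t^{-\alpha_0}dt$. By (C.3), the central neurons with $t_k^{a_0}\ge b\|v_{a_0}\|^2/2$ satisfy $\sum t_k^{a_0}\gtrsim1/T$. Summing Lemma 11(iii) over $k\ge2$ gives
$$
\frac{\mathcal I}T\,\pi^0(\mathcal G_2)\lesssim\pi\Big[\sum_{k\ge2}t_k^{a_0};\ \mathcal G_3\Big]\lesssim\frac1T .
$$
Thus $\pi^0(\mathcal G_2)\lesssim1/\mathcal I$.

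**First case.** Take $f(t,t')=tt'$. For $s\lesssim1/T$, we have $K_af(s)\lesssim s\mathcal M$. By exchangeability and Lemma 11(ii),
$$
\pi\Big[T^2\sum_{k\ne k'}t_k^at_{k'}^a;\ \mathcal G_1\Big]\lesssim nT^2\mathcal M\,\pi^0\Big[\sum_{k\ge2}t_k^a;\ \mathcal G_2\Big]\lesssim\Theta .
$$
Now $\sum_{k\ne k'}t_kt_{k'}\ge(\sum_kt_k)(\sum_kt_k-\max_kt_k)$. If $\Theta\to0$, then (C.3) gives $S_{\ell,a}\to1$ in probability.

**Second case.** Assume $\Theta\to\infty$. We always have $\Theta\lesssim n^{3/2}$, so $n\to\infty$. Fix $\epsilon>0$, and let $\mathcal A$ be the event $\max_kt_k^a\ge\epsilon/T$. Constants may now depend on $\epsilon$.

By (C.3), there is a constant $c_1$ such that on $\mathcal G_1$ at least half of the neurons are *light*, meaning that $t_k^{a'}\le c_1b$ for all $a'$. Hence
$$
\pi(\mathcal A\cap\mathcal G_1)\le2\,\pi(\mathcal A\cap\mathcal G_1,\ 1\text{ light}).
$$
Since $c_1b=o(1/T)$, a light neuron cannot be the one that realizes $\mathcal A$. The part where neuron $1$ is idle is $\lesssim\pi^0(\mathcal A\cap\mathcal G_2)$ by Lemma 11(i).

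On the part where $1\le t_1^{a'}\le c_1b$, insert the inequality $1\lesssim T\sum_{k\ge2}t_k^{a'}$. Then apply Lemma 11(ii) to each $k$, with $f=t'\,\mathbf 1\{t\le c_1b\}\,\mathbf 1_{\mathcal A}$. Merging two neurons preserves $\mathcal A$, and $t(s-t)/s\ge\min(t,s-t)/2$. So
$$
K_{a'}f(s)\lesssim\mathbf 1_{\mathcal A}\,s\int_1^{c_1b}t^{-\alpha_{a'}}dt\lesssim\mathbf 1_{\mathcal A}\,s\,\mathcal I ,
$$
where $\mathcal A$ now refers to the merged configuration. Summing over $k$ and $a'$, we obtain
$$
\pi(\mathcal A\cap\mathcal G_1)\lesssim\mathcal I\,\pi^0(\mathcal A\cap\mathcal G_2).\tag{C.5}
$$

Finally, take $f=t\,\mathbf 1\{t'\ge\epsilon/(2T)\}$. For $s\ge\epsilon/T$, we have $K_af(s)\gtrsim\mathcal M$. On $\mathcal G_2$, a neuron realizing $\mathcal A$ is central by (C.3). Lemma 11(iii) and exchangeability give
$$
n\mathcal M\,\pi^0(\mathcal A\cap\mathcal G_2)\lesssim\pi\Big[\sum_{k\ne k'}t_k^a\,\mathbf 1\{t_{k'}^a\ge\epsilon/(2T)\};\ \mathcal G_3\Big]\lesssim\frac1T .
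$$
With (C.5), this yields $\pi(\mathcal A\cap\mathcal G_1)\lesssim1/\Theta\to0$. Hence $S_{\ell,a}\to0$ in probability. $\square$

*Proof of Corollary 5.* If $\kappa_{\ell,a}\ge4$, then $\Theta_{\ell,a}\lesssim nT\to0$. By Theorem 4, each column of each $U_\ell$ is within $o(1)$ of a standard basis vector, and these vectors are distinct by orthogonality. Proposition 2 gives the first claim. The pruned weights are submatrices of the $W_\ell$, so they also converge to $\mathbf W^*$. The bound on the outputs follows because $\sigma$ is $1$-Lipschitz. $\square$

*Proof of Corollary 6.* If the claim fails, there are $\tau_j\to0$ such that the probability stays bounded below for arbitrarily large $n_j$. For $\kappa\ge4$, this contradicts the first case of Theorem 4. For $\kappa\le3$ and fixed $\tau$, we have $\Theta_{\ell,a}\to\infty$ as $n\to\infty$. We can then choose $n_j$ so that $\Theta_{\ell,a}\ge j$, which contradicts the second case. $\square$

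## D Regular Minima

### D.1 Global minima at every depth

*Proof of Proposition 7.* Let $\beta=0$. Take disjoint index sets $J_1,J_2$ of sizes $\kappa_1,\kappa_2$ that do not contain $1$ or $2$, and orthonormal vectors $e$ and $e_j$, $j\in J=J_1\cup J_2$. Write $s_a=\sum_{j\in J_a}e_j$. For a small $t>0$, define unit vectors
$$
w_1=c_1e+ts_2,\qquad w_2=-c_2e+ts_1,\qquad c_1,c_2>0.
$$
The inputs are the $e_j$, together with $x_1=w_1+\frac t2s_1+ts_2$ and $x_2=w_2+ts_1+\frac t2s_2$. The neuron $w_a$ has kinks $J_a$. The vectors $h_a=\sigma(X^Tw_a)$ have disjoint supports that cover the dataset.

**A lower bound.** For $z\in\mathbb R^N$, define
$$
\lambda_0(z)=z_1+z_2-t\sum_Jz_j,\qquad\lambda_1(z)=z_1-\frac t2\sum_{J_1}z_j-t\sum_{J_2}z_j,
$$
and $\lambda_2$ symmetrically. Let $\nu(z)$ be the maximum of the three $|\lambda_i(z)|$ and of $t\sum_J|z_j|$. It is a seminorm. Checking the four sign patterns of $(z_1,z_2)$ gives
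$$
\nu(\sigma(z))\le\max\Big\{\lambda_0(z),\lambda_1(z),\lambda_2(z),t\sum_J|z_j|\Big\}\le\nu(z).
$$
For $z=X^Tw$, we have $\lambda_a(z)=w_a\cdot w$ for $a=1,2$, and the other two terms are $O(t)\|w\|$. So $\nu(\sigma(X^Tw))\le\|w\|$, with equality only on the rays of $w_1$ and $w_2$.

We now peel off the layers, as in [18]. Let $\nu_\ell^2$ be the sum of $\nu(\sigma(z))^2$ over the rows $z$ of $Z_\ell$. The triangle and Cauchy–Schwarz inequalities give
$$
\nu_1\le\|W_1\|,\qquad\nu_\ell\le\|W_\ell\|\nu_{\ell-1},\qquad|\lambda_0(Z_L)|\le\|W_L\|\nu_{L-1}.
$$
By the AM–GM inequality,
$$
\mathcal L(\mathbf W)\ge C(Z_L)+\tfrac L2|\lambda_0(Z_L)|^{2/L}.
$$
Let $W_1^*$ have rows $w_1,w_2$, let $W_2^*=(1,1)$, and let $W^*_\ell=\sqrt2$ for $\ell\ge3$, with zero bias weights. Since $\lambda_0(h_a)=1$, this network attains equality, with output $Z_L^*=2^{L/2-1}(h_1+h_2)$.

Take $Y=Z_L^*+\epsilon2^{1-L/2}\lambda_0$, where $\lambda_0$ is viewed as a vector. Then $Z_L^*$ is a critical point of the lower bound. For small $\epsilon$, all minimizers of the lower bound lie in a small ball around $Z_L^*$, on which it is strictly convex. Thus $Z_L^*$ is its only minimizer.

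**Regularity.** Any global minimizer has output $Z_L^*$ and attains equality in all the inequalities above. In particular $\|W_\ell\|^2=2$, and the rows of $W_1$ are $r_kw_{a(k)}$ with $r_k\ge0$. Both values of $a$ occur, since the output is positive at every point.

Among the linear forms defining $\nu$, only $\pm\lambda_0$ have modulus $1$ on both $h_1$ and $h_2$. Equality therefore forces each row of $W_2$ to be a multiple of $(r_k)_k$. In a hidden layer, a negative multiple would have zero activation and break equality. The same argument applies to each later layer. The output is then proportional to $\sum_kr_k^2h_{a(k)}$, so the two directions have equal mass. This proves (H1).

Condition (H2) holds because the $e_j$ are orthonormal and the later neurons have no kinks.

We have $\Delta_2=-\lambda_0$, so $g_1(w)=\|w\|^2-\lambda_0(\sigma(X^Tw))^2$. This is positive away from the two rays. Near $w_a$,
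$$
\lambda_0(\sigma(X^Tw))=w_a\cdot w-\frac t2\sum_{J_a}|e_j\cdot w| ,
$$
which gives (H3) for the first layer. For the later hidden layers, in coordinates $w^{(i)}$,
$$
g_2(w)=\|w\|^2-\tfrac12\big(\sigma(w^{(1)})+\sigma(w^{(2)})\big)^2,\qquad g_\ell(w)=\|w\|^2-\sigma(w^{(1)})^2\quad(\ell\ge3).
$$
These also satisfy (H3). $\square$

### D.2 One neuron per class in every layer

*Proof of Proposition 8.* Let $H_\ell=\sigma(Z_\ell)^T\sigma(Z_\ell)$, so that $G_\ell=H_\ell+\beta^2\mathbf 1\mathbf 1^T$, and consider
$$
\Psi(H)=\sum_{\ell=1}^{L-1}\mathrm{Tr}[H_\ell G_{\ell-1}^{-1}]+\mathrm{Tr}[Y(G_{L-1}+\epsilon I)^{-1}Y^T].
$$
First take $X=Y=I$. For $\beta=\epsilon=0$ and $H_\ell=\mathrm{diag}(d_{\ell,i})$, we have $\Psi=\sum_i\sum_{\ell=1}^Ld_{\ell,i}/d_{\ell-1,i}$, with $d_{0,i}=d_{L,i}=1$. This has a non-degenerate minimum at $d=1$. By the implicit function theorem and symmetry, for small $\beta,\epsilon$ there is a non-degenerate minimum $H_\ell^*=d_\ell I$ among diagonal matrices, with $d_\ell$ close to $1$.

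The gradient of $\Psi$ in $H_\ell$ at this point is $D_\ell=G_{\ell-1}^{-1}-B_\ell$, where
$$
B_\ell=G_\ell^{-1}H_{\ell+1}G_\ell^{-1}\quad(\ell<L-1),\qquad B_{L-1}=(G_{L-1}+\epsilon I)^{-1}Y^TY(G_{L-1}+\epsilon I)^{-1}.
$$
The diagonal of $D_\ell$ is zero. As $\beta,\epsilon\to0$, the off-diagonal entries of $G_{\ell-1}^{-1}$ are $-\beta^2(1+o(1))$, and those of $B_\ell$ are $-2\beta^2(1+o(1))$. So $D_\ell$ has positive off-diagonal entries.

For fixed small $\beta,\epsilon>0$, these signs and the non-degenerate diagonal minimum persist for $(X,Y)$ near $(I,I)$. It follows that $H^*$ is a strict local minimum of $\Psi$ among symmetric matrices with non-negative entries.

Choose the basin so small that $H^*$ is the only minimum in it and the $G_{\ell-1}^{-1}$ keep negative off-diagonal entries. Writing $z=z_+-z_-$, we have $z^TG_{\ell-1}^{-1}z\ge z_+^TG_{\ell-1}^{-1}z_+$, with equality only if $z_-=0$. As in [1], $\|W_\ell\|^2\ge\mathrm{Tr}[Z_\ell G_{\ell-1}^{-1}Z_\ell^T]$, with equality only if $W_\ell=Z_\ell A_{\ell-1}^+$. Minimizing over $Z_L$, we obtain
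$$
2\mathcal L(\mathbf W)\ge\Psi(H)\ge\Psi(H^*).
$$
Equality holds exactly for the splittings of the network with $Z_\ell^*=(H_\ell^*)^{1/2}$ and the optimal $Z_L$. This is (H1). Each neuron has $N-1$ kinks, and (H2) holds because the $G_\ell^*$ are invertible.

By (2.1), $\Delta_{\ell+1}=-Z^*_{\ell+1}(G^*_\ell)^{-1}$, so the matrices $B_\ell$ above are those of Section 2.2. For $w\in\mathrm{Im}A^*_{\ell-1}$,
$$
g_\ell(w)=z_+^TD_\ell z_++z_-^TG_{\ell-1}^{-1}z_--2z_+^TG_{\ell-1}^{-1}z_-\gtrsim\sum_{i\ne j}\sigma(z_i)\sigma(z_j)+\|z_-\|^2+\|z_+\|\|z_-\| .
$$
If $z_a$ is the largest coordinate, the right side is $\gtrsim\|z\|\big(\sigma(-z_a)+\sum_{j\ne a}|z_j|\big)$. This implies (H3). $\square$

### D.3 Gaussian inputs

*Proof of Proposition 9.* After balancing the neurons, the problem is a Lasso over the features $\sigma(X^Tw)$ with $\|w\|=1$. By Lasso duality, the optimal output $f$ is unique, and $\alpha=(Y-f)/\epsilon$ is the projection of $Y/\epsilon$ onto
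$$
\{\alpha:|\alpha\cdot\sigma(X^Tw)|\le\|w\|\text{ for all }w\}.
$$
The minimizers are the balanced networks with output $f$ whose neurons satisfy $\pm\alpha\cdot\sigma(X^Tw)=\|w\|$, with the sign of their output weight.

Write $G_0=I+E$. As $n_0\to\infty$, $\sqrt{n_0}E$ is tight, and its entries above the diagonal converge to independent standard Gaussians. At $E=0$, the feasible set is $\{\|\alpha_+\|\le1,\|\alpha_-\|\le1\}$. So $\alpha_\pm\to Y_\pm/\sqrt{N_\pm}$, and $f$ eventually takes both signs.

The maximizers of $\alpha\cdot\sigma(z)$ on the ellipsoid $z^TG_0^{-1}z\le1$ tend to $Y_+/\sqrt{N_+}$. Near this point the function is concave and homogeneous, so the maximizer $z$ is unique by strict convexity of the ellipsoid. The same holds for $-\alpha$. The two features are linearly independent and both are needed, which gives (H1). Condition (H2) holds since $G_0$ is invertible.

The maximizer satisfies $z=G_0(\alpha_+-\gamma)$, where $\gamma$ is supported on the negative class and $\gamma_j\in|\alpha_j|\,\partial\sigma(z_j)$. Since $\gamma\to0$, on that class we have $0\le\gamma_j<|\alpha_j|$, $z_j\le0$ and $\gamma_jz_j=0$. Also
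$$
z_j+\gamma_j=(E\alpha_+)_j-(E\gamma)_j .
$$
This gives $\gamma=O(\|E\|)$, and then $z_j+\gamma_j=(E\alpha_+)_j+O(\|E\|^2)$.

The variables $\sqrt{n_0}(E\alpha_+)_j$ converge to independent standard Gaussians. With probability tending to one, the kinks are therefore the set $J$ of $j$ in the negative class with $(E\alpha_+)_j>0$, and $\gamma_j>0$ on $J$. This gives the binomial limit.

Near the corresponding unit neuron $w^*$,
$$
\alpha\cdot\sigma(X^Tw)=w^*\cdot w-\sum_{j\in J}\big(|\alpha_j|\sigma(x_j\cdot w)-\gamma_j\,x_j\cdot w\big).
$$
Since $0<\gamma_j<|\alpha_j|$, each summand is at least a positive multiple of $|x_j\cdot w|$. The negative neuron is treated in the same way. As $g_1(w)=\|w\|^2-(\alpha\cdot\sigma(X^Tw))^2$ is positive away from the two rays, (H3) follows. $\square$
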